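\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\floor}[1]{\lfloor#1\rfloor}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\wu}{\omega^{\mathrm u}}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\lock}{\mathcal{L}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1.}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}

\title{Integral Control and Frequency Runaway\\ in the Exact bittide Frame Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyze integral control of bittide synchronization in the abstract
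frame model, keeping the whole frames, latencies and self-timed sampling
that the usual linear model discards. Consider proportional-integral
control on any connected graph, with small gains $k_I=O(k_P^2)$, accurate
oscillators, and latencies of at least two ticks. We bound, for all time,
the error of the linear model in predicting the buffer occupancies, which
justifies its resistance-distance formula for large transients. Its
prediction that the frequencies settle at their average can fail. For
almost all constant oscillator frequencies the network is drawn to an
interval determined by the links, and oscillator wander of the order of
$k_P$ can steer it near any point of that interval. For typical identical
links the interval is one point, whose error does not shrink as the
oscillators improve. Further, if all links round in the same direction and
the permitted frequency band is narrow, then for almost all constant
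oscillator frequencies, integrating the summed occupancy at every node
violates the frequency or buffer limits, whatever the gains. We give a
local change to the integrator which, for small gains, accurate
oscillators and arbitrary latencies, keeps the occupancy guarantees and
removes the runaway.
\end{abstract}

\section{Introduction}

This paper concerns integral control in bittide, a mechanism that lets the
machines of a network compute in logical lockstep without sharing a
physical clock~\cite{spalink,bms}. On each tick of its own oscillator, a
node sends a frame on every outgoing link and takes a frame from the
\emph{elastic buffer} of every incoming link. A buffer therefore fills
when its sender is faster than its receiver, and drains in the opposite
case. Each node watches its buffers and adjusts its oscillator, without
exchanging control messages. The controllers must keep both the buffers
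and the frequencies within their limits.

The \emph{abstract frame model} (AFM) of~\cite{bms} describes this process
frame by frame. It has integer measurements, link latencies, and sampling
times that depend on the state. Lall, Ca\c{s}caval, Izzard and
Spalink~\cite{res} replaced it by a linear differential equation. For
proportional-integral (PI) control of that equation they showed that the
occupancy errors vanish, that the frequencies converge to the average of
the uncorrected frequencies, and that the $L_2$ performance is given by
resistance distances. They left open whether the approximation is valid.

We answer this question for small gains, accurate oscillators and
latencies of at least two ticks. The approximation is valid for the
occupancies, uniformly in time (Theorem~\ref{thm:track}). It is not valid
for the common frequency. For almost all constant oscillators, that
frequency is drawn to an interval which we call the \emph{lock range} and
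which is set by the links. A small wander of the oscillators can steer it
close to any point of this interval (Theorem~\ref{thm:lock}). On every
graph and for almost all such latencies, the resulting worst-case error
does not tend to zero with the gains and the oscillator errors.

The cause is that the two ends of a link round their phase difference at
different thresholds, so that one end is corrected and the other is not.
When all links round in the same direction and the permitted frequency
band is narrow, we need no assumption on the gains. For almost all
constant oscillators, no controller that respects the limits can keep the
accumulated occupancy errors bounded (Theorem~\ref{thm:any}). For PI
control we bound the time to failure (Theorem~\ref{thm:time}). Finally, at
small gains a sign term in the integrator returns the frequency to the
middle of the range of the oscillators, for arbitrary latencies and
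without communication (Theorem~\ref{thm:fix}).

\paragraph{Prior work.}
Existence and uniqueness for the AFM are proved in~\cite{bms}. Later
analyses of bittide~\cite{center,occupancy,rotation} use fluid models, and
hardware experiments with proportional control appear in~\cite{hardware}.
We know of no earlier theorem on the long-run behavior of PI control in
the AFM. PI synchronization with smooth phase measurements is studied
in~\cite{mallada}. Gradient clock synchronization bounds phase differences
under measurement errors using threshold rules; see~\cite{lenzen} and its
references.

Several of the ideas below have precedents. It is classical that delays
affect the frequency of mutually synchronized oscillators~\cite{gersho},
and it is known that rounding down biases distributed
averaging~\cite{nedic}. Closest to our negative results is the fact that
decentralized integrators are destabilized by constant measurement
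biases~\cite{andreasson,weitenberg}. That argument does not apply here.
The AFM has a dead zone in which every measurement is exactly zero, and
with equal oscillators it stays there forever. We have to show that
unequal oscillators keep leaving it, and that the excursions do not
cancel. Our modified integrator combines the leak of~\cite{weitenberg}
with a sign term like that used for median consensus~\cite{median}.

\section{Modeling}

The network is a simple connected graph with $n\ge2$ nodes, $m$ edges,
degrees $d_i$ and Laplacian $L$. Let $P=I-\one\one^\tp/n$, and let
$\norm{\cdot}$ be the Euclidean norm. Each edge $e=\{i,j\}$ consists of
two links. The link from $j$ to $i$ has latency $l_{ji}\ge0$, and we write
\[
\tau_e=l_{ij}+l_{ji},\qquad \tau=\sum_e\tau_e,\qquad l=\max l_{ji}.
\]
The unit of time is chosen so that the nominal frequency is $1$.

\paragraph{The abstract frame model.}
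Node $i$ has phase $\theta_i$, with $\theta_i(0)=\theta_i^0\notin\Z$. Put
$\bar\theta_i=\theta_i-\theta_i^0$ and $\omega_i=\dot\theta_i$. The node
samples its buffers at times $t_i^k$ and applies the resulting correction
$c_i^k$ at times $s_i^k$. For $k=0,1,\dots$ we have
\begin{equation}\label{eqn:afm}
\begin{aligned}
&\bar\theta_i(t_i^k)=kp,\qquad \bar\theta_i(s_i^k)=kp+d,\\
&\omega_i(t)=\wu_i+c_i^k+\psi_i(t)\quad\text{for }t\in[s_i^k,s_i^{k+1}),\\
&\bar\beta_{ji}(t)=\floor{\theta_j(t-l_{ji})}-\floor{\theta_j(-l_{ji})}
   -\floor{\theta_i(t)}+\floor{\theta_i^0}.
\end{aligned}
\end{equation}
The period $p$ is a positive integer and $0\le d<p$. The constant $\wu_i$
is the uncorrected frequency. As in the examples of~\cite{res}, we take
$\omega_i(t)=\wu_i$ for $t<s_i^0$. The quantity $\bar\beta_{ji}$ is the
occupancy of the buffer at $i$ fed by $j$, measured from its initial
value, which is the midpoint. The measurable function $\psi_i$ represents
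\emph{wander} of the oscillator, and the model of~\cite{bms,res} has
$\psi=0$.

The \emph{readings} of node $i$ and their sum are the integers
\[
y_{ji}^k=\bar\beta_{ji}(t_i^k),\qquad r_i^k=\sum_{j\sim i}y_{ji}^k .
\]
A \emph{controller} is any deterministic rule that gives $c_i^k$ as a
function of the readings of node $i$ up to index $k$. While the
frequencies stay in a compact subset of $(0,\infty)$, the events $t_i^k$
and $s_i^k$ do not accumulate, and the solution is constructed uniquely
from one event to the next, as in~\cite{bms}.

\paragraph{Rounding on a link.}
Define $\mu_{ji}=\theta_j^0-\floor{\theta_j^0-l_{ji}\wu_j}$. This is the
number of frames initially on the link plus the fractional part of
$\theta_j^0$. From~\eqref{eqn:afm},
\begin{equation}\label{eqn:read}
y_{ji}^k=\floor{z_{ji}^k},\qquad
z_{ji}^k=\bar\theta_j(t_i^k-l_{ji})-kp+\mu_{ji},\qquad
0\le\mu_{ji}-l_{ji}\wu_j<1 .
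\end{equation}
If all nodes run at frequency $\omega$, so that
$\bar\theta(t)=\vartheta+\omega t\one$ for some $\vartheta\in\R^n$, then
$z_{ji}^k$ equals
\[
X_{ji}(\vartheta,\omega)=\vartheta_j-\vartheta_i+\mu_{ji}-l_{ji}\omega .
\]
The \emph{detuning} of the edge $e=\{i,j\}$ is
\[
\sigma_e(\omega)=X_{ij}+X_{ji}-1=\mu_{ij}+\mu_{ji}-1-\tau_e\omega .
\]
When $\tau_e>0$, we call its zero $\omega_e^*$ the \emph{resonance} of the
edge. The two readings on the edge satisfy
\begin{equation}\label{eqn:edge}
\sigma_e-1<\floor{X_{ij}}+\floor{X_{ji}}\le\sigma_e+1 .
\end{equation}
In the linear model they always sum to zero. Here their sum is at most
zero if $\sigma_e<0$, and at least zero if $\sigma_e>0$.

\paragraph{The lock range.}
Let $S(\vartheta,\omega)=\sum\floor{X_{ji}(\vartheta,\omega)}$, where the
sum is over all $2m$ links. This function is nonincreasing in $\omega$,
and it is unchanged when an integer vector is added to $\vartheta$. Define
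\[
\omega^-=\inf\{\omega\mid \min_\vartheta S(\vartheta,\omega)<0\},\qquad
\omega^+=\sup\{\omega\mid \max_\vartheta S(\vartheta,\omega)>0\}.
\]
The \emph{lock range} is $\lock=[\omega^-,\omega^+]$. Let
$\Delta=\min\{1/4,\,2m/\tau\}$, with $\Delta=1/4$ if $\tau=0$. The next
lemma, like all our results, is proved in the Appendix.

\begin{lem}\label{lem:range}
Suppose $l_{ji}\ge2$ on every link and $|\wu_i-1|\le\alpha$ at every node.
Then
\[
\min_e\omega_e^*\le\omega^-\le\omega^+\le\max_e\omega_e^*,
\qquad |\omega^\pm-1|\le\alpha+\Delta .
\]
If $\lock$ is a single point $\omega$, then every $\sigma_e(\omega)$ is an
integer.
\end{lem}

Unless some $\theta_j^0-l_{ji}$ is an integer, the numbers $\mu_{ji}$ are
the same for all $\wu$ near $\one$. The detunings and the lock range then
do not depend on the oscillators.

\paragraph{Identical links.}
Suppose every latency is $l\ge2$ and every initial phase is $\theta^0$.
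Let $\phi$ be the fractional part of $\theta^0-l$, and suppose $\phi\ne0$.
For $\wu$ near $\one$ we have $\mu_{ji}=l+\phi$, and so on every graph
\begin{equation}\label{eqn:identical}
\sigma_e(1)=2\phi-1,\qquad \lock=\Bigl\{1+\frac{\phi-1/2}{l}\Bigr\}.
\end{equation}

\section{Controllers}

Given a frequency tolerance $0<\rho<1$ and a buffer half-length $Y\ge0$,
we say that \emph{the limits hold up to time $T$} if, at all nodes and
buffers,
\[
|\omega_i(t)-1|\le\rho\quad\text{for }t\le T,\qquad
|\bar\beta_{ji}(t)|\le Y\quad\text{for }0\le t\le T .
\]
In particular this requires $|\wu_i-1|\le\rho$. With gains $a=k_P>0$ and
$b=k_I>0$, and with $\kappa=bp$, we consider the controllers
\begin{equation}\label{eqn:pi}
c_i^k=ar_i^k+\kappa\xi_i^k,\qquad
\xi_i^{k+1}=\xi_i^k+r_i^k-\nu d_i\sign(\xi_i^k),\qquad \xi_i^0=0,
\end{equation}
where $\sign(0)=0$. \emph{PI control} is the case $\nu=0$. It is the
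sampled form of the controller in~\cite{res}, with the integral taken over
local ticks. Its integral term is always a multiple of $\kappa$.

The linear model of~\cite{res} is
\[
\omega^\lin=\dot{\bar\theta}^\lin=v^\lin-aL\bar\theta^\lin,\qquad
\dot v^\lin=-bL\bar\theta^\lin,\qquad
\bar\beta^\lin_{ji}=\bar\theta^\lin_j-\bar\theta^\lin_i,
\]
with $\bar\theta^\lin(0)=0$ and $v^\lin(0)=\wu$. Choose one buffer on each
edge, and collect the corresponding occupancies in vectors $\delta$ and
$\delta^\lin\in\R^m$. Theorem~3 of~\cite{res} states that, for all
$a,b>0$,
\begin{equation}\label{eqn:res}
\int_0^\infty\norm{\delta^\lin(t)}^2\,dt=\frac{(\wu)^\tp L^\dag\wu}{2ab}.
\end{equation}

\section{Integral Action at Arbitrary Gains}

In this section $\psi=0$. The mechanism is easiest to see on one edge with
$\phi=0.1$. If either node leads the other by between $0.1$ and $0.9$ of a
frame, then the leader reads $-1$ and the other node reads $0$. The leader
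lowers its integral term by a multiple of $\kappa$. This almost never
makes the frequencies equal, so a node soon leads again. The two nodes
take turns slowing down.

To state this in general, let
\begin{equation}\label{eqn:gamma}
\gamma=\frac{\rho}{1-\rho}\,(l+2p+Y+2).
\end{equation}
We call a set of edges \emph{detuned} if $\gamma\le1/2$ and either
$\sigma_e(1)<-2\gamma$ on all of them, or $\sigma_e(1)>2\gamma$ on all of
them. By~\eqref{eqn:identical}, identical links with
$\phi\notin\{0,1/2\}$ are detuned when $\rho$ is small enough, and so are
links whose latencies are close to these.

\begin{thm}\label{thm:any}
For every controller there is a set $Z\subset\R^n$ of Lebesgue measure
zero with the following property. If $\psi=0$, $\wu\notin Z$, the set of
all edges is detuned, and the limits hold for all time, then
\[
\Bigl|\sum_{k<K}\sum_{i=1}^n r_i^k\Bigr|\to\infty
\qquad\text{as }K\to\infty .
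\]
\end{thm}

Suppose, for example, that
$c_i^K=\kappa_i\sum_{k<K}r_i^k+(G_ir_i)^K$ at every node, where
$\kappa_i\ne0$ and $G_i$ is any causal map that takes bounded sequences to
bounded sequences. If the limits held for all time, each accumulated sum
would be bounded. So on a detuned network every such controller violates
the limits in finite time, for almost all $\wu$.

\subsection{The Time to Failure}

For PI control we can be quantitative, and we need assumptions on only
part of the network. For a set $A$ of nodes, let $\partial A$ be the set
of edges with exactly one end in $A$. A \emph{pairing} in $A$ is a
collection $\mathcal P$ of disjoint pairs of nodes of $A$, where the nodes
of each pair are at distance at most two and have no neighbors outside
$A$. Define
\[
\eta_{ij}=\dist(\wu_i-\wu_j,\,\kappa\Z),\qquad
N_{ij}=2\Bigl\lceil\frac{5}{p\eta_{ij}}\Bigr\rceil+4,\qquad
\Gamma=\frac12\sum_{\{i,j\}\in\mathcal P}\frac1{N_{ij}},
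\]
with $N_{ij}=\infty$ if $\eta_{ij}=0$.

\begin{thm}\label{thm:time}
Let $\psi=0$. Suppose the nodes of $A$ use PI control with gains $a,b>0$,
the other nodes use arbitrary controllers, and the set of edges with both
ends in $A$ is detuned. If $K\ge0$ is an integer and the limits hold up to
time $(K+1)p/(1-\rho)$, then for every pairing in $A$,
\[
K\bigl(\Gamma-Y|\partial A|\bigr)\le
\frac{|A|}{4}+\frac{2\rho|A|+aY|\partial A|}{\kappa}.
\]
\end{thm}

\paragraph{An example.}
The three-node example of~\cite{res} has $l=500$, $p=1000$,
$\theta^0=0.1$ and $b=2\times10^{-9}$. Take $\rho=10^{-4}$ and
$Y\le1000$. Then $\sigma_e(1)=-0.8$ and $2\gamma<0.71$, so the edges are
detuned. Let $A$ contain all three nodes, and suppose that one pair has
$\eta_{ij}\ge\kappa/4$. Then $\Gamma\ge1/40008$, and the right-hand side
above is $300.75$. The limits therefore fail within $1.21\times10^{10}$
ticks. At the frame rate of 125\,MHz used in~\cite{hardware}, this is less
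than 100 seconds.

\paragraph{The effect of a reference node.}
One might try to stop the runaway by holding one node $s$ at a fixed
frequency. Let $A$ contain all the other nodes. Every connected graph has
$\floor{n/2}$ disjoint pairs at distance at most two. To find them, take a
deepest leaf of a rooted spanning tree, pair it with a sibling if it has
one and with its parent otherwise, delete the pair, and repeat. At least
$\floor{n/2}-d_s-1$ of these pairs form a pairing in $A$. If a fixed
fraction of them have $\eta_{ij}\ge\kappa/4$, then $\Gamma$ grows linearly
with $n$, although with a small slope. The limits can hold forever only if
$\Gamma\le Yd_s$. So with $d_s$ bounded and the other parameters fixed, a
large enough detuned network fails, however small its resistance distances
are.

\section{System Behavior at Small Gains}

We now drop the assumption of detuning. Fix the graph, the latencies, $p$,
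$d$, the initial phases, and constants $M>0$, $D\ge0$ and $\nu$. Every
node uses~\eqref{eqn:pi}. The \emph{small-gain conditions} are
\begin{equation}\label{eqn:small}
0<a\le\varepsilon,\qquad 0<b\le Ma^2,\qquad
|\wu_i-1|\le\alpha\le\varepsilon,\qquad |\psi_i(t)|\le Da .
\end{equation}
Throughout, $C$ denotes a constant that depends only on the graph, $M$,
$D$ and $\nu$. The constant $C'$ and the threshold $\varepsilon>0$ may
also depend on $p$ and the latencies. Each theorem in this section asserts
that such constants exist.

\subsection{Occupancy and Resistance Distance}

\begin{thm}\label{thm:track}
Suppose that either $\nu=0$ and all $l_{ji}\ge2$, or $\nu>1$.
Under~\eqref{eqn:small}, the AFM has a solution for all time, and for all
$t\ge0$,
\[
|\bar\beta_{ji}(t)-\bar\beta^\lin_{ji}(t)|\le C(1+\alpha^2/a),\qquad
\norm{P(\omega(t)-\omega^\lin(t))}\le C(a+\alpha^2).
\]
Also $\limsup_{t\to\infty}|\bar\beta_{ji}(t)|\le C$, and for every $H>0$,
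\[
\biggl|\Bigl(ab\int_0^{Ha/b}\norm{\delta}^2dt\Bigr)^{1/2}
-\Bigl(\tfrac12(\wu)^\tp L^\dag\wu\Bigr)^{1/2}\biggr|
\le C\Bigl((a+\alpha^2)\sqrt H+\alpha e^{-H/C}\Bigr).
\]
\end{thm}

The transient occupancies are of order $\alpha/a$, so the relative error
is small when $a\ll\alpha\ll1$. For example, let
$\wu=\one+\alpha(e_i-e_j)$, and let $R_{ij}$ be the resistance distance
between $i$ and $j$. If $\alpha\to0$, $a/\alpha\to0$, and $H\to\infty$
slowly enough, then the AFM satisfies
\[
\int_0^{Ha/b}\norm{\delta}^2dt=(1+o(1))\,\frac{\alpha^2R_{ij}}{2ab}.
\]

\subsection{The Common Frequency}

The projection $P$ in Theorem~\ref{thm:track} cannot be removed.

\begin{thm}\label{thm:lock}
Suppose $\nu=0$, all $l_{ji}\ge2$, and~\eqref{eqn:small} holds.
\begin{enumerate}[i)]
\item At all times, every frequency is within $C\alpha+C'a$ of the
smallest interval that contains $1$ and $\lock$.
\item If $\psi=0$ and some difference $\wu_i-\wu_j$ is not in $\kappa\Z$,
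then at every node
\[
\limsup_{t\to\infty}\,\dist(\omega_i(t),\lock)\le C'a .
\]
\item There is a constant $D_0$, depending only on the graph and $M$, with
the following property. If $D\ge D_0$ and $\omega^\circ\in\lock$, then
some wander $\psi$ allowed by~\eqref{eqn:small} gives, at every node,
\[
\limsup_{t\to\infty}|\omega_i(t)-\omega^\circ|\le Ca .
\]
\end{enumerate}
\end{thm}

\paragraph{The effect of the links.}
For identical links, part~ii) and~\eqref{eqn:identical} show that every
frequency ends within $C'a$ of $1+(\phi-1/2)/l$. With $l=500$ and
$\phi=0.1$ this is 800 parts per million below nominal, however accurate
the oscillators are. For a given $\phi$, shorter links give a larger
error. Some exceptional set of $\wu$ is unavoidable, because with equal
oscillators every reading is zero forever.

Now consider arbitrary latencies $l_{ji}\ge2$. For almost all of them,
$\lock$ is independent of $\wu$ near $\one$, and no $\sigma_e(1)$ is an
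integer. By Lemma~\ref{lem:range}, $\lock$ then contains a point
$\omega^\circ\ne1$. By part~iii), the worst-case frequency error stays
bounded away from zero as the gains, the oscillator errors and the wander
$D_0a$ all tend to zero.

\subsection{Removing the Runaway}

Let $\nu>1$, and give node $i$ the weight $d_i/(2m)$. Let $q^+$ be the
least number such that the nodes with $\wu_i\le q^+$ have total weight
greater than $\frac12+\frac1{2\nu}$. Let $q^-$ be the greatest number such
that the same holds for the nodes with $\wu_i\ge q^-$. Then
\[
\min_i\wu_i\le q^-\le q^+\le\max_i\wu_i .
\]
For $\nu=2$, these are weighted quartiles of the uncorrected frequencies.

\begin{thm}\label{thm:fix}
Suppose $\nu>1$ and~\eqref{eqn:small} holds, with arbitrary latencies
$l_{ji}\ge0$. Then $|\omega_i(t)-1|\le C\alpha+C'a$ for all $i$ and $t$,
and
\[
\limsup_{t\to\infty}\,\dist\bigl(\omega_i(t),[q^-,q^+]\bigr)\le C'a .
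\]
\end{thm}

The sign term uses only the node's own integrator and degree. It gives up
exact integral action, which Theorem~\ref{thm:any} shows to be necessary
on detuned networks. By Theorem~\ref{thm:track}, the resistance formula
survives, and the residual occupancy is bounded independently of the gains
and the oscillator errors.

\section{Conclusions}

At small gains, the linear model of bittide describes the occupancies of
the frame model, and resistance distance measures their transient. The
long-run frequency under PI control is instead constrained by the rounding
on the links, and a local sign term restores its dependence on the
oscillators.

Two questions remain. When the lock range has positive length and the
oscillators are constant, we have not determined where in that range the
frequency goes. Also, the constants in
Theorems~\ref{thm:track}--\ref{thm:fix} depend on the graph and are not
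explicit, so we do not claim that these three theorems cover the numerical
gains used in~\cite{res}.

\section*{Appendix: Proofs}

\pf{Lemma~\ref{lem:range}}
By~\eqref{eqn:edge}, $S\le0$ when $\omega>\max_e\omega_e^*$, and $S\ge0$
when $\omega<\min_e\omega_e^*$. This gives the outer inequalities. Let
$\omega^*=\sum_e\tau_e\omega_e^*/\tau$, so that
$\sum_e\sigma_e(\omega)=\tau(\omega^*-\omega)$. Choose $\vartheta$
uniformly in $[0,1)^n$. The fractional part of each $X_{ji}$ is uniform,
so $h_e=\floor{X_{ij}}+\floor{X_{ji}}$ has mean $\sigma_e(\omega)$. Hence
$S$ has mean $\tau(\omega^*-\omega)$, and therefore
$\omega^-\le\omega^*\le\omega^+$.

By~\eqref{eqn:edge} we have $|S-\tau(\omega^*-\omega)|\le m$, so
$|\omega^\pm-\omega^*|\le m/\tau$. By~\eqref{eqn:read},
\begin{equation}\label{eqn:sigma}
|\sigma_e(1)|\le1+\alpha\tau_e .
\end{equation}
Thus $|\omega_e^*-1|\le\alpha+1/4$ and $|\omega^*-1|\le\alpha+m/\tau$.
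These give $|\omega^\pm-1|\le\alpha+\Delta$.

Suppose $\lock=\{\omega\}$. For almost every $\vartheta$, the function
$S(\vartheta,\cdot)$ is constant near $\omega$. It is nonnegative to the
left of $\omega$ and nonpositive to the right, so
$S(\vartheta,\omega)=0$ almost surely. Each $h_e$ depends only on
$\vartheta_j-\vartheta_i$ modulo $1$. Since the graph is simple, these
variables are pairwise independent. The variances of the $h_e$ therefore
sum to zero, and each integer $h_e$ almost surely equals its mean
$\sigma_e(\omega)$. \qed

\medskip
The next lemma compares two consecutive readings with the same steady
configuration. Let
\[
J_k=\bigl[\min_it_i^k-l,\ \max_it_i^{k+1}\bigr].
\]

\begin{lem}\label{lem:read}
Let $0\le\rho'<\omega$. Suppose that all frequencies are within $\rho'$ of
$\omega$ on $J_k$, and that $|t_i^k-t_j^k|\le U$ on every edge. Put
$\vartheta_i=-\omega t_i^k$, and let
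$\gamma'\ge\rho'(l+U)+2\rho'p/(\omega-\rho')$. Then on every link, for
both $k'=k$ and $k'=k+1$,
\begin{equation}\label{eqn:sandwich}
\floor{X_{ji}(\vartheta,\omega)-\gamma'}\le y_{ji}^{k'}\le
\floor{X_{ji}(\vartheta,\omega)+\gamma'} .
\end{equation}
\end{lem}

\begin{proof}
Since $\bar\theta_j(t_j^k)=kp$, we have
\begin{equation}\label{eqn:mean}
z_{ji}^k=\mu_{ji}+\omega'\,(t_i^k-t_j^k-l_{ji}),
\end{equation}
where $\omega'$ is a mean value of $\omega_j$ on part of $J_k$. Hence
$|z_{ji}^k-X_{ji}|\le\rho'(l+U)$. Next, $z_{ji}^{k+1}-z_{ji}^k$ is the
difference between an increment of $\theta_j$ and an increment of
$\theta_i$, each over a time $t_i^{k+1}-t_i^k\le p/(\omega-\rho')$. Its
absolute value is at most $2\rho'p/(\omega-\rho')$.
\end{proof}

For an edge $e=\{i,j\}$, write $h_e^k=y_{ij}^k+y_{ji}^k$, so that
$\sum_ir_i^k=\sum_eh_e^k$.

\begin{lem}\label{lem:ratchet}
Suppose $\gamma\le1/2$ and the limits hold up to time $\max_it_i^{k+1}$.
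Then $|t_i^k-t_j^k|\le(Y+2)/(1-\rho)$ on every edge, and
\begin{equation}\label{eqn:confine}
y_{ji}^k-\gamma\le t_i^k-t_j^k+\mu_{ji}-l_{ji}<y_{ji}^k+1+\gamma .
\end{equation}
If $\sigma_e(1)<-2\gamma$ then $h_e^k\le0$, and if $\sigma_e(1)>2\gamma$
then $h_e^k\ge0$. In either case, if $h_e^k=h_e^{k+1}=0$, then neither
reading on $e$ changes from index $k$ to index $k+1$.
\end{lem}

\begin{proof}
By~\eqref{eqn:read} and~\eqref{eqn:mean},
$(1-\rho)|t_i^k-t_j^k|\le Y+1+2\rho l\le Y+2$. So Lemma~\ref{lem:read}
applies with $\omega=1$, $\rho'=\rho$ and $\gamma'=\gamma$, and this
gives~\eqref{eqn:confine}. If $\sigma_e(1)<-2\gamma$, the two upper bounds
in~\eqref{eqn:sandwich} for the edge $e$ sum to at most
$\sigma_e(1)+1+2\gamma<1$, and hence to at most zero. Thus $h_e^k\le0$. If
$h_e^k=h_e^{k+1}=0$, the readings at both indices must equal these same
upper bounds. If $\sigma_e(1)>2\gamma$, the two lower bounds sum to more
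than $\sigma_e(1)-1-2\gamma>-1$, and the same argument applies to them.
\end{proof}

\pf{Theorem~\ref{thm:any}}
Fix an edge $\{i,j\}$. There are countably many eventually constant
sequences of integer readings. Each determines, through the controller,
sequences $c_i^k$ and $c_j^k$. For each, consider the Borel set of $\wu$
such that $\wu_i+c_i^k$ and $\wu_j+c_j^k$ lie in $[\frac12,\frac32]$ for
all $k$, and the sums
\begin{equation}\label{eqn:sums}
\sum_{k<K}\Bigl(\frac1{\wu_i+c_i^k}-\frac1{\wu_j+c_j^k}\Bigr)
\end{equation}
are bounded in $K$. Two points of this set cannot differ only in
coordinate $i$, since their sums would then separate at a linear rate. By
Fubini's theorem the set has measure zero. Let $Z$ be the union of these
sets.

Suppose the edges are detuned and the limits hold for all time. By
Lemma~\ref{lem:ratchet}, the integers $h_e^k$ are all nonpositive or all
nonnegative. If their total does not diverge, they are eventually zero,
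and the same lemma shows that the readings are eventually constant. The
lemma also bounds $t_i^K-t_j^K$, and hence $s_i^K-s_j^K$. Since
$s_i^K-s_i^0=\sum_{k<K}p/(\wu_i+c_i^k)$, the sums~\eqref{eqn:sums} are
bounded. Finally, $\gamma\le1/2$ implies $\rho\le1/9$. Therefore
$\wu\in Z$. \qed

\pf{Theorem~\ref{thm:time}}
We treat negative detuning; the other case follows by reversing signs.
Lemma~\ref{lem:ratchet} applies for $0\le k\le K$. Take a pair
$\{i,j\}\in\mathcal P$ with $\eta=\eta_{ij}>0$, and put
$R=\lceil5/(p\eta)\rceil$. We claim that in every block of $N_{ij}=2R+4$
consecutive indices below $K$, some edge at $i$ or $j$ has $h_e^k\le-1$.

Suppose not. Then all readings on these edges are constant in the block,
and so are $r_i$ and $r_j$. Apply~\eqref{eqn:confine} along a path of at
most two edges from $i$ to $j$. It shows that $t_i^k-t_j^k$ varies by less
than $2(1+2\gamma)\le4$ in the block.

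Write $\omega_i^k=\wu_i+c_i^k$. In the block, $\omega_i^k-\omega_j^k$ is
an affine function of $k$ with slope $\kappa(r_i-r_j)$. If $r_i=r_j$, it
is a constant in $\wu_i-\wu_j+\kappa\Z$, and so has absolute value at
least $\eta$. Otherwise the slope has absolute value at least
$\kappa\ge2\eta$, and at most one value lies in $(-\eta,\eta)$. In both
cases, the first $2R+3$ indices of the block contain a run
$k_1,\dots,k_1+R$ on which the difference has one sign and absolute value
at least $\eta$. Now
\[
t_i^{k+1}-t_i^k=\frac{d}{\omega_i^{k-1}}+\frac{p-d}{\omega_i^k},
\]
and $(1+\rho)^2\le5/4$ because $\rho\le1/9$. So between the indices
$k_1+1$ and $k_1+R+1$, the difference $t_i^k-t_j^k$ changes by at least
$\frac45Rp\eta\ge4$. This contradiction proves the claim.

An edge meets at most two pairs, and $|\mathcal P|\le|A|/2$. Hence
\[
\sum_{k<K}\sum_{e\subset A}h_e^k
\le-\frac12\sum_{\{i,j\}\in\mathcal P}\floor{K/N_{ij}}
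\le-K\Gamma+\frac{|A|}4 .
\]
We also have $\sum_{i\in A}r_i^k\le\sum_{e\subset A}h_e^k+Y|\partial A|$.
The correction $c_i^K$ is applied before $t_i^{K+1}$, so
$c_i^K\ge-2\rho$. Summing~\eqref{eqn:pi} over $A$ gives
\[
-2\rho|A|\le\sum_{i\in A}c_i^K\le
aY|\partial A|+\kappa\Bigl(\frac{|A|}4-K\Gamma+KY|\partial A|\Bigr),
\]
which is the required inequality. \qed

\medskip
For the small-gain results we need an estimate that is uniform as
$b/a^2\to0$.

\begin{lem}\label{lem:linear}
There are constants $\lambda_*>0$ and $C$, depending only on the graph and
$M$, with the following property. Let $0<b\le Ma^2$. On a time interval
starting at $0$, let $x,w\in\one^\perp$ and $g\in[\frac12,\frac32]$ be
locally Lipschitz, and put $\zeta=(\norm x^2+\norm w^2)^{1/2}$. Suppose
that, almost everywhere,
\[
\dot x=a(w-Lx+f_1),\qquad \dot w=\frac ba(-gLx+f_2),
\]
where $\norm{f_1}\le F$, $\norm{f_2}\le F+\lambda_*\zeta$ and
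$|\dot g|\le\lambda_*a$ for a constant $F$. Then
$\zeta(t)\le C\bigl(\zeta(0)e^{-\lambda_*bt/a}+F\bigr)$.
\end{lem}

\begin{proof}
Let $\chi=b/a^2$, let $\lambda_2$ be the least positive eigenvalue of $L$,
and define
\[
V=\norm w^2+\chi g\,x^\tp Lx-\varsigma\chi\,x^\tp w .
\]
If $\varsigma>0$ and $\varsigma^2M\le\lambda_2$, then
$\frac12\norm w^2\le V\le C\zeta^2$. Differentiation gives
\begin{align*}
\frac ab\dot V={}&-2g\norm{Lx}^2-\varsigma\norm w^2+\varsigma w^\tp Lx
+\varsigma\chi g\,x^\tp Lx\\
&+(\dot g/a)\,x^\tp Lx+(2gLx-\varsigma w)^\tp f_1
+(2w-\varsigma\chi x)^\tp f_2 .
\end{align*}
Fix $\varsigma$ so small that the first line is at most
$-\frac12\norm{Lx}^2-\frac\varsigma2\norm w^2$. The second line is at most
$C(\lambda_*\zeta^2+F\zeta)$. For small enough $\lambda_*$ it follows that
$(a/b)\dot V\le-2\lambda_*V+CF^2$, which gives the bound for $w$. We may
also assume $\lambda_*M\le\lambda_2/2$. The bound for $x$ then follows
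from
\[
\norm{x(t)}\le e^{-a\lambda_2t}\norm{x(0)}
+a\int_0^te^{-a\lambda_2(t-t')}\bigl(\norm{w(t')}+F\bigr)\,dt' .\qedhere
\]
\end{proof}

\pf{Theorem~\ref{thm:track}}
Let $\mathcal I=\lock$ if $\nu=0$, and $\mathcal I=[q^-,q^+]$ if $\nu>1$.
In both cases every point of $\mathcal I$ is within $\alpha+\Delta$ of
$1$. In this proof, $o(1)$ denotes a quantity bounded in absolute value by
$C'\sqrt\varepsilon$.

Temporarily clip every correction to $[-0.4,0.4]$. For small $\varepsilon$
all frequencies then lie in $[\frac12,\frac32]$, so the solution exists
for all time. We will see that the clipping never acts. Let
$\hat r_i(t)=\xi_i^{k+1}-\xi_i^k$ on $[t_i^k,t_i^{k+1})$, and define
\[
v_i(t)=\wu_i+b\int_0^t\omega_i\hat r_i\,dt',\qquad
g=\one^\tp v/n,\qquad w=Pv,\qquad x=aP\bar\theta .
\]
Then $v_i(t_i^k)=\wu_i+\kappa\xi_i^k$. Let $\zeta$ be as in
Lemma~\ref{lem:linear}. Let $T\in(0,\infty]$ be the supremum of the times
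up to which
\begin{equation}\label{eqn:boot}
\zeta\le\sqrt\varepsilon,\qquad |g-1|\le\tfrac43\Delta .
\end{equation}
Until we show that $T=\infty$, we consider only times up to $T$.

\emph{Step 1: a perturbed linear system.}
From~\eqref{eqn:afm},
\begin{equation}\label{eqn:occ}
|\bar\beta_{ji}(t)-\bar\theta_j(t)+\bar\theta_i(t)|
\le2+\int_{t-l_{ji}}^t|\omega_j-\wu_j|\,dt' .
\end{equation}
The right-hand side is at most $C'$, so $ar_i^k=o(1)$. The unclipped
correction therefore satisfies
\[
\wu_i+c_i^k=v_i(t_i^k)+ar_i^k=g(t_i^k)+o(1).
\]
Since $|g-1|\le1/3$, it is not clipped. Also $\dot v_i=a\cdot o(1)$,
because $b\le Ma^2$. It follows that $\omega_i(t')=g(t)+o(1)$ whenever
$t-l-4p\le t'\le t$. This includes times before $s_i^0$, where
$\omega_i=v_i(0)$.

Since $l_{ji}\Delta\le2m$, the right-hand side of~\eqref{eqn:occ} is
therefore at most $C$. Any sample in use at time $t$ is at most $4p$ old.
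In such a time $L\bar\theta$ changes by $o(1)$, and $v$ changes by
$a\cdot o(1)$. Consequently
\begin{equation}\label{eqn:errors}
\norm{\omega-v+Lx}\le Ca,\qquad \norm{a\hat r+Lx}\le Ca .
\end{equation}
In particular $\norm{\omega-g\one}\le C(\zeta+a)$. Substituting into
$\dot x=aP\omega$ and $\dot v=b\diag(\omega)\hat r$ gives
\begin{equation}\label{eqn:perturbed}
\dot x=a(w-Lx+f_1),\qquad \dot v=\frac ba(-gLx+f),
\end{equation}
with $\norm{f_1}\le Ca$ and $\norm f\le C(a+\zeta^2)$. Since
$\one^\tp L=0$, we have $|\dot g|\le(b/a)\norm f$. For small
$\varepsilon$, Lemma~\ref{lem:linear} applies with $F=Ca$. Using it, and
then integrating $\dot g$, we obtain
\begin{equation}\label{eqn:decay}
\zeta(t)\le C\bigl(\alpha e^{-\lambda_*bt/a}+a\bigr),\qquad
|g(t)-1|\le C(\alpha+bt).
\end{equation}

\emph{Step 2: the common frequency.}
Let $t^*=a\log(1+\alpha/a)/(\lambda_*b)$, so that $bt^*\le C\alpha$. For
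$t\ge t^*$, equations~\eqref{eqn:errors} and~\eqref{eqn:decay} give
\begin{equation}\label{eqn:late}
\norm{P\bar\theta}\le C,\qquad \norm w+\norm{\omega-g\one}\le Ca,\qquad
\norm{\dot v}\le Ca^2 .
\end{equation}
If one node takes sample $k$ at such a time, every other node takes it
within a time $C$, because all frequencies are at least $1/2$. Call $k$
\emph{late} if $J_k\subset[t^*,T]$. The late indices are consecutive.
Their intervals $J_k$ have length at most $C'$, and they cover $[t^*,T]$
except for end pieces of length at most $C'$. Put
$u^k=\frac1n\sum_iv_i(t_i^k)$, so that
\begin{equation}\label{eqn:u}
u^{k+1}-u^k=\frac\kappa n\sum_i\bigl(r_i^k-\nu d_i\sign(\xi_i^k)\bigr).
\end{equation}
For late $k$, the number $u^{k+1}$ and all values of $v_i$ and $\omega_i$
on $J_k$ are within $\rho'=C'a$ of $u^k$. So Lemma~\ref{lem:read} applies
with $\omega=u^k$ and a number $\gamma'$, independent of $k$, such that
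$\rho'\le\gamma'\le C'a$. We claim that for late $k$,
\begin{equation}\label{eqn:barrier}
u^k>\max\mathcal I+\gamma'\quad\Longrightarrow\quad u^{k+1}\le u^k .
\end{equation}

Suppose first that $\nu=0$. Since $l_{ji}\ge1$,
inequality~\eqref{eqn:sandwich} gives
\begin{equation}\label{eqn:cap}
y_{ji}^k,\ y_{ji}^{k+1}\le\floor{X_{ji}(\vartheta,u^k-\gamma')}
\end{equation}
on every link. The right-hand sides sum to $S(\vartheta,u^k-\gamma')$,
which is at most zero because $u^k-\gamma'>\omega^+$. This
proves~\eqref{eqn:barrier}.

Suppose next that $\nu>1$. Then $u^k>q^+\ge1-\alpha$.
By~\eqref{eqn:sandwich} and~\eqref{eqn:sigma},
\[
h_e^k\le\sigma_e(u^k)+1+2\gamma'\le2+2\alpha\tau_e+2\gamma'<3 ,
\]
and so $\sum_ir_i^k\le2m$. Every node with $\wu_i\le q^+$ has
$\kappa\xi_i^k=v_i(t_i^k)-\wu_i>0$. Let $W>\frac12+\frac1{2\nu}$ be the
total weight of these nodes. Then~\eqref{eqn:u} gives
\begin{equation}\label{eqn:strict}
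u^{k+1}-u^k\le\frac{2m\kappa}n\bigl(1-\nu(2W-1)\bigr)<0 ,
\end{equation}
which again proves~\eqref{eqn:barrier}.

By~\eqref{eqn:barrier} and induction, for late indices $k_0\le k$,
\begin{equation}\label{eqn:trap}
u^k\le\max\{u^{k_0},\ \max\mathcal I+2\gamma'\}.
\end{equation}
The lower bounds in~\eqref{eqn:sandwich} give, in the same way,
$u^k\ge\min\{u^{k_0},\,\min\mathcal I-2\gamma'\}$. Use~\eqref{eqn:decay}
up to time $t^*+C'$, these two bounds on the late intervals,
and~\eqref{eqn:late} on the final end piece. We conclude that up to time
$T$,
\begin{equation}\label{eqn:hull}
\text{$g$ and all $\omega_i$ are within $C\alpha+C'a$ of the convex hull
of $\mathcal I\cup\{1\}$.}
\end{equation}
Thus $|g-1|\le\Delta+o(1)$, while $\zeta\le C\varepsilon$
by~\eqref{eqn:decay}. For small $\varepsilon$, both inequalities
in~\eqref{eqn:boot} would be strict at a finite $T$. By continuity,
$T=\infty$. In particular the clipping never acts.

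\emph{Step 3: comparison with the linear model.}
Equations~\eqref{eqn:occ} and~\eqref{eqn:late} give
$\limsup|\bar\beta_{ji}|\le C$. Let $x^\lin=aP\bar\theta^\lin$ and
$w^\lin=Pv^\lin$. Lemma~\ref{lem:linear} with $g=1$ and $F=0$ gives
$\norm{x^\lin}\le C\alpha e^{-\lambda_*bt/a}$. By~\eqref{eqn:perturbed},
the pair $(x-x^\lin,\,w-w^\lin)$ starts at zero and satisfies the
equations of that lemma, with
\[
f_2=Pf-(g-1)Lx^\lin .
\]
By~\eqref{eqn:decay}, $\norm{f_2}\le C(a+\alpha^2)$. Hence
$\norm{x-x^\lin}+\norm{w-w^\lin}\le C(a+\alpha^2)$ for all time. Together
with~\eqref{eqn:occ} and~\eqref{eqn:errors}, this proves the two uniform
bounds.

It follows that the $L_2$ norm of $\delta-\delta^\lin$ on $[0,Ha/b]$ is at
most $C(a+\alpha^2)\sqrt{H/(ab)}$. The $L_2$ norm of $\delta^\lin$ on
$[Ha/b,\infty)$ is at most $C\alpha e^{-\lambda_*H}/\sqrt{ab}$. The last
assertion now follows from~\eqref{eqn:res} and the triangle inequality.
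\qed

\pf{Theorem~\ref{thm:lock}}
We keep the notation of the previous proof. Part~i) is~\eqref{eqn:hull}.

For part~ii), suppose that $u^k>\omega^++\gamma'$ for all late $k$.
By~\eqref{eqn:barrier}, the integer $\sum_i\xi_i^k$ is then nonincreasing
and bounded below, so $\sum_ir_i^k=0$ for all large $k$. For such $k$,
every inequality in~\eqref{eqn:cap} is an equality, and so the readings
are eventually constant. Since $v_i$ is bounded, the eventual value of
$r_i$ is zero. Each frequency is therefore eventually a constant in
$\wu_i+\kappa\Z$. These constants are equal, because $P\bar\theta$ is
bounded. Every difference $\wu_i-\wu_j$ then lies in $\kappa\Z$, contrary
to assumption. So $u^{k_0}\le\omega^++\gamma'$ for some late $k_0$,
and~\eqref{eqn:trap} gives $u^k\le\omega^++2\gamma'$ from then on. The
same argument with the lower bounds gives $u^k\ge\omega^--2\gamma'$ for
large $k$. This proves part~ii).

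For part~iii), the constants $C$ below depend only on the graph and $M$.
Take $\psi=0$ until time $t^*+4p$. From then on we prescribe $\theta$, let
the controller compute the corrections $c(t)$ from it, and define
$\psi=\dot\theta-\wu-c$. By uniqueness, the prescribed $\theta$ is the
solution for this $\psi$.

We work in cycles of length $a/b$, using constants $K_1$, $K_2$ and
$0<\varsigma<1/2$ chosen below. Let $g_0$ and $w_0$ be the values of $g$
and $w$ at the start of a cycle. Assume inductively that
\[
|g_0-1|\le\tfrac43\Delta,\qquad \norm{w_0}\le K_1a,
\]
and that $\norm{P\bar\theta}\le K_2$ has held since time $t^*$. Because
$\omega^\circ\in\lock$, we can choose $\vartheta$ with
$S(\vartheta,g_0)\ge1$ if $g_0<\omega^\circ$, and with
$S(\vartheta,g_0)\le-1$ if $g_0>\omega^\circ$. If $g_0=\omega^\circ$,
choose any $\vartheta$. By adding an integer vector, we arrange that
\[
\norm{\vartheta-L^\dag w_0/(ag_0)}\le\sqrt n .
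\]
Then $\norm{P\vartheta}\le K_2$, provided that
$K_2\ge2K_1/\lambda_2+\sqrt n$. During the cycle, let the mean phase
advance at rate $g_0$. Let $P\bar\theta$ move linearly to $P\vartheta$ in
a time $\varsigma a/b$, and then stay there. This gives
$|\omega_i-g_0|\le2K_2Ma/\varsigma$.

For small $\varepsilon$, all frequencies so far are within $2\Delta$ of
$1$. So~\eqref{eqn:occ} gives $\norm{\hat r}\le C(1+K_2)$ in the cycle.
After an initial time $\varsigma a/b+l+2p\le2\varsigma a/b$, we have
$\omega=g_0\one$, and $\hat r$ equals the constant vector $r^\circ$ with
entries $r_i^\circ=\sum_{j\sim i}\floor{X_{ji}(\vartheta,g_0)}$. This
vector satisfies
\[
\one^\tp r^\circ=S(\vartheta,g_0),\qquad \norm{r^\circ+L\vartheta}\le C .
\]
Over the cycle, $v$ therefore changes by $ag_0r^\circ+E$, where
$\norm E\le C(1+K_2)\varsigma a$.

Suppose that $\varsigma$ is small enough to give $\norm E\le a/(4n)$. The
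new value of $w$ is
\[
(w_0-ag_0L\vartheta)+ag_0P(r^\circ+L\vartheta)+PE .
\]
Its norm is at most $Ca$, with $C$ independent of $K_1$, $K_2$ and
$\varsigma$. Choose $K_1$ at least this large, then $K_2$, both large
enough to cover the initial bounds~\eqref{eqn:late}. Then choose
$\varsigma$, and finally $\varepsilon$.

In each cycle, $g$ changes by $ag_0S(\vartheta,g_0)/n+\one^\tp E/n$. This
has absolute value at most $Ca$. If $g_0\ne\omega^\circ$, it is directed
toward $\omega^\circ$ and has absolute value at least $a/(4n)$. So $g_0$
stays within $Ca$ of the segment joining its first value to
$\omega^\circ$, which closes the induction, and it eventually stays within
$Ca$ of $\omega^\circ$. The frequencies then do the same. Finally,
\[
\psi_i=(\omega_i-g_0)-(v_i(t_i^k)-g_0)-ar_i^k
\quad\text{on }[s_i^k,s_i^{k+1}).
\]
Each of the three terms is bounded by $a$ times a constant that depends
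only on the graph and $M$. This defines $D_0$. \qed

\pf{Theorem~\ref{thm:fix}}
The first bound follows from~\eqref{eqn:hull}, since
$[q^-,q^+]\subset[1-\alpha,1+\alpha]$. By~\eqref{eqn:strict}, $u^k$ falls
by at least a fixed amount at each late index at which it exceeds
$q^++\gamma'$. So it reaches that level, and by~\eqref{eqn:trap} it stays
at most $q^++2\gamma'$ from then on. In the same way it is eventually at
least $q^--2\gamma'$. Every frequency on $J_k$ is within $\gamma'$ of
$u^k$, and $\gamma'\le C'a$, which completes the proof. \qed

\end{document}
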